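\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dco}{\delta_{\mathrm{co}}}

\title{\LARGE \bf
The window length needed to enforce an observability constraint when future measurements are unknown
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which lower bounds on a sliding Observability Grammian a dual controller can guarantee when the available measurements are known only one step ahead. Suppose that there are $n\geq2$ parameters, that any $L$ consecutive steps admit in hindsight a Grammian $\succeq I$, and that each measurement contributes a trace of at most $\rho n/L$, with $L$ and $\rho$ above absolute constants. If measurements can be time-shared, or if $L\geq72\rho^2n^4$, the best level on windows of length $kL$ is of order $\min\{k,\,k/n+k^2/(n\log\rho)\}$. To recover the hindsight level, the window must therefore grow by a factor of order $\min\{n,\sqrt{n\log\rho}\}$, whereas $O(\log n)$ suffices for diagonal Grammians. For deterministic controllers without time-sharing and $\rho\geq\max(n,L)^2$, the factor is of order $n\log\rho/\log(n\log\rho)$. The last obstruction already occurs in bearing-only SLAM with one landmark.
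\end{abstract}

\section{INTRODUCTION}

Moving Horizon Estimation of a parameter needs every window of data to be informative. Flayac, Nair and Shames \cite{fns} enforce this with a Model Predictive Control (MPC) scheme of horizon one, which keeps the Observability Grammian of the current window above a level $\delta'$. Two conditions appear in their work. The first, $L$-step observability after feedback, says that some input sequence reaches a level $\bar\delta$ over $L$ steps. The second is the assumption that their MPC problem stays feasible for some $\delta'>0$. A natural way to improve their result would be to deduce the second condition from the first, with $\delta'$ comparable to $\bar\delta$, possibly with a better controller or a longer window. This paper determines how far that can go when the controller sees which measurements are available now but not which will be available later.

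In the MPC literature, feasibility of excitation constraints is commonly obtained from periodic inputs or references \cite{marafioti}, \cite{hernandez}, \cite{bruggemann}, which \cite{fns} aims to avoid. Loss of feasibility once periodicity is broken was observed numerically in \cite{hernandez}. Maximising the smallest eigenvalue of a Grammian is known as E-optimal design, for which \cite{allenzhu} and \cite{lauzhou} give approximation algorithms when all candidate measurements are known in advance. Among online results, the closest are \cite{kawase} and \cite{eghbali}. The first obtains the optimal asymptotic ratio $1/n$ for max-min allocation, which corresponds to diagonal matrices and a single window. The second treats concave trace functions of a matrix under a scalar budget. Regret for the D-criterion is studied in \cite{universal}. To our knowledge, the gain in the smallest eigenvalue that a longer window brings to a causal controller has not been determined.

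We determine it under the assumptions listed in the abstract. With time-sharing, the level grows like $k/n$ for small $k$, then quadratically, and reaches the hindsight order $k$ only when $k$ is of order $n\log\rho$. The obstruction is that the least informative direction can be rotated slightly after the controller has acted, which is impossible with diagonal matrices. It occurs for a smooth, stable plant of the form considered in \cite{fns}, and there it applies to every causal controller, whatever its prediction horizon. The main tool for the matching guarantees is a controller of horizon one. It combines the greedy analyses of \cite{fisher} and \cite{eghbali} with a moving barrier, an idea due to \cite{bss}.

Sections \ref{s:not} and \ref{s:setup} give the notations and the problem. Section \ref{s:lower} proves the impossibility results, and Section \ref{s:upper} constructs the controllers. Section \ref{s:main} combines them into the main theorem. Section \ref{s:slam} treats bearing-only Active Simultaneous Localisation and Mapping (SLAM).

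\section{NOTATIONS}\label{s:not}

The eigenvalues of a symmetric matrix $X$ are written $\lambda_1(X)\leq\lambda_2(X)\leq\dots$, its Frobenius norm is $\Vert X\Vert_F$, and $\succeq$ is the Loewner order. The convex hull of a set $\Sc$ is $\co\Sc$. Logarithms are natural. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants. No attempt is made to optimise constants.

\section{PROBLEM SETUP}\label{s:setup}

Consider the model of \cite{fns} with a parameter $\bar p\in\mathbb{R}^n$ that enters only the output:
\begin{equation}\label{e:sys}
\begin{gathered}
x_{t+1}=f(x_t,u_t),\\
x^0_t=x_t+v^0_t,\qquad y_t=h(x_t,\bar p)+v_t.
\end{gathered}
\end{equation}
Here $x_t^0$ and $y_t$ are measured, and $\Vert v_t^0\Vert,\Vert v_t\Vert\leq\nu$. Let $S(x)=\nabla_ph(x,\bar p)^T\nabla_ph(x,\bar p)$. The Observability Grammian of a time window is the sum of the $S(x_t)$ over that window, and its \emph{level} is its smallest eigenvalue.

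By choosing $u_{t-1}$, the controller selects the next term of the Grammian from the \emph{menu}
\[
\Sc_t=\{S(f(x_{t-1},u)) : u \text{ is allowed at time } t-1\}.
\]
The allowed inputs may reflect any constraint, such as the stability constraint of \cite{fns}. We normalise $\bar\delta=1$.

\begin{definition}[Admissible sequence]\label{d:adm}
A sequence $(\Sc_t)_{t\geq1}$ of nonempty compact sets of $n\times n$ positive semi-definite matrices is \emph{admissible} if:
\begin{itemize}
\item[(i)] for each set $J$ of $L$ consecutive times there are $S_t^*\in\Sc_t$, $t\in J$, with $\sum_{t\in J}S_t^*\succeq I$;
\item[(ii)] $\tr S\leq\rho n/L$ for all $t$ and all $S\in\Sc_t$.
\end{itemize}
\end{definition}

Thus $\rho$ bounds the mean eigenvalue of any $L$-step Grammian, in units of $\bar\delta$.

\begin{definition}[Policies and sustainable level]
A \emph{policy} is a deterministic rule that selects $S_t\in\Sc_t$ as a function of $\Sc_1,\dots,\Sc_t$. A \emph{relaxed policy} may select $S_t\in\co\Sc_t$, which models time-sharing within one step. For an integer $k\geq1$, let
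\[
\delta(k)=\sup_{\text{policies}}\ \inf\ \lambda_1\Big(\sum_{j=t-kL+1}^{t}S_j\Big),
\]
where the infimum is over admissible sequences and $t\geq kL$. The same supremum over relaxed policies is denoted by $\dco(k)$.
\end{definition}

The following is assumed throughout.

\begin{assumption}\label{a:std}
$n\geq2$, $L\geq3$ and $\rho\geq2^{12}$.
\end{assumption}

The constant menu $\{I/L\}$ shows that
\begin{equation}\label{e:cap}
\delta(k)\leq\dco(k)\leq k.
\end{equation}
A controller that knew the menus $L$ steps ahead would reach level $k-1$ by applying (i) on successive blocks of $L$ steps.

\begin{remark}\label{r:scope}
Suppose that the input affects only the next measurement, as when it points a sensor carried by an autonomous platform. Then (i) follows from $L$-step observability after feedback along the trajectory. For other plants the menus depend on past inputs, and our guarantees apply provided that the menus actually encountered are admissible. Policies are assumed to know the current menu. If it is computed from estimates of $x_t$ and $\bar p$, the guarantees concern the sum of the matrices so computed.
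\end{remark}

\section{LIMITS OF CAUSAL CONTROLLERS}\label{s:lower}

\subsection{A bound for all relaxed policies}

Set
\[
U_k=\frac{48k}{n-1}\Big(1+\frac{16k}{\log\rho}\Big).
\]

\begin{proposition}\label{p:rot}
Let $L\geq12$, $\ell=\lfloor L/12\rfloor$ and $k\geq1$. There is a random admissible sequence, with finitely many realisations, on which every relaxed policy satisfies
\[
\mathbb{E}\,\lambda_1\Big(\sum_{t=1}^{kL}S_t\Big)\leq U_k.
\]
This holds even if the policy is shown $\Sc_{t+1},\dots,\Sc_{t+\ell}$ before it selects $S_t$. In particular, $\dco(k)\leq U_k$.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $K=8k$ and $q=\rho^{1/(2K)}$. For $1\leq r\leq K$, let $s_r=nq^r\in[n,n\sqrt\rho]$, and define $\theta_r\in(0,\pi/2)$ by $\cos\theta_r=1-1/s_r$. Then $\sin^2\theta_r\leq2/s_r$.

Fix a unit vector $w_0$. Given $w_{r-1}$, choose an orthonormal basis $B_r$ of $w_{r-1}^\perp$ by a fixed rule. Draw $e_r$ uniformly from $B_r\cup(-B_r)$ and set
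\begin{align*}
w_r&=\cos\theta_r\,w_{r-1}+\sin\theta_r\,e_r,\\
a_r&=\cos\theta_r\,e_r-\sin\theta_r\,w_{r-1}.
\end{align*}
Let $P_r$ be the orthogonal projector onto the span of $w_{r-1}$ and $e_r$. Round $r$ consists of three stages of $\ell$ steps each, with the following menus:
\begin{enumerate}
\item $\{s_r\,ee^T/\ell : e\in B_r\}$;
\item $\{0\}$;
\item $\{(s_r\,a_ra_r^T+I-P_r)/\ell\}$.
\end{enumerate}
After round $K$, one fixed realisation of round $1$ is repeated forever. We call it the fixed round.

\emph{Admissibility.} Selecting $e=\pm e_r$ throughout stage 1 gives round $r$ the Grammian
\[
s_r(e_re_r^T+a_ra_r^T)+I-P_r.
\]
On the range of $P_r$ its eigenvalues are $s_r(1\pm\cos\theta_r)\geq1$, and on the orthogonal complement it is the identity. Any $6\ell-1$ consecutive steps contain a whole round, so (i) holds. Since $\ell\geq L/24$, every matrix on offer has trace at most
\begin{equation}\label{e:trace}
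2s_K/\ell\leq48n\sqrt\rho/L\leq\rho n/L.
\end{equation}

\emph{The level.} Let $G_r$ be the sum of the matrices selected in rounds $1,\dots,r$, with $G_0=0$. Let $G_r'$ be $G_{r-1}$ plus the matrices selected in stage 1 of round $r$. The matrices of stage 1 annihilate $w_{r-1}$, and that of stage 3 annihilates $w_r$. Hence
\[
G_r'w_{r-1}=G_{r-1}w_{r-1},\qquad G_rw_r=G_r'w_r.
\]
During stage 1 the preview does not reach stage 3, so $G_r'$ is determined by $e_1,\dots,e_{r-1}$. Condition on these vectors and average over $e_r$. The cross term vanishes by symmetry, and
\begin{align*}
&\mathbb{E}[w_r^TG_rw_r\mid e_1,\dots,e_{r-1}]\\
&\quad=\cos^2\theta_r\,w_{r-1}^TG_{r-1}w_{r-1}
+\frac{\sin^2\theta_r}{n-1}\sum_{e\in B_r}e^TG_r'e\\
&\quad\leq w_{r-1}^TG_{r-1}w_{r-1}+\frac{2\tr G_r'}{(n-1)s_r}.
\end{align*}
Round $i$ contributes a trace $2s_i+n-2\leq3s_i$, so
\[
\tr G_r'\leq\frac{3s_r}{1-1/q}\leq3s_r\Big(1+\frac1{\log q}\Big).
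\]
Summing over $r$ and using $\log q=(\log\rho)/(16k)$ gives $\mathbb{E}\,w_K^TG_Kw_K\leq U_k$. The $K$ rounds last $24k\ell\geq kL$ steps, so $\sum_{t\leq kL}S_t\preceq G_K$.
\end{proof}

The random sequence does not depend on the policy, so the bound also holds for randomised policies.

\subsection{Realisation by a known plant}

In \eqref{e:sys} the model is known, so one might hope to predict the menus with a longer MPC horizon. The next result shows that noise on the state can prevent this, even when the next menu is known exactly.

\begin{proposition}\label{p:plant}
Let $L\geq12$, $k\geq1$ and $\nu>0$. There is a system \eqref{e:sys} with input set $[-1,1]$ such that:
\begin{itemize}
\item[(a)] $f$ is linear with a nilpotent state matrix, $h(x,p)=H(x)p$ with $H$ smooth, and $\tr S(x)\leq\rho n/L$ for all $x$;
\item[(b)] from every state $x_1$, some input sequence gives $\sum_{t=1}^LS(x_t)\succeq I$;
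\item[(c)] for every causal output-feedback controller, some initial state and some noise bounded by $\nu$ give $\lambda_1(\sum_{t=1}^{kL}S(x_t))\leq U_k$. On this trajectory, $S(f(x_t^0,u))=S(f(x_t,u))$ for all $t$ and $u$.
\end{itemize}
\end{proposition}

\begin{proof}
Extend each realisation from Proposition \ref{p:rot} to $t\leq0$ by copies of the fixed round. Label the finitely many menus that occur by distinct positive integers, and let $c_t$ be the label of $\Sc_t$. List menu $c$ as $S_{c,1},\dots,S_{c,n-1}$, with repetitions if needed. Call a vector of $\mathbb{R}^L$ \emph{valid} if it consists of $L$ consecutive labels of some realisation. Choose the following smooth functions:
\begin{itemize}
\item $\chi:\mathbb{R}^L\to[0,1]$, equal to $0$ at valid vectors and to $1$ at sup-distance at least $1/4$ from all of them;
\item $\beta:\mathbb{R}\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$;
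\item $\phi_1,\dots,\phi_{n-1}$ on $\mathbb{R}$, with $\sum_i\phi_i^2=1$, each equal to $1$ somewhere in $[-1,1]$.
\end{itemize}
The state is $x=(z^{1-L},\dots,z^1,\zeta^1,\dots,\zeta^{kL},\xi)$. For some $\epsilon>0$, the dynamics is the shift
\[
f(x,u)=(z^{2-L},\dots,z^1,\zeta^1/\epsilon,\zeta^2,\dots,\zeta^{kL},0,u).
\]
Write $\chi(x)$ for $\chi(z^{1-L},\dots,z^0)$. Let $H(x)$ stack the blocks $\beta(z^0-c)\phi_i(\xi)S_{c,i}^{1/2}$ and the block $\sqrt{2/L}\,\chi(x)I$, so that
\[
S(x)=\sum_{c,i}\beta(z^0-c)^2\phi_i(\xi)^2S_{c,i}+\frac2L\chi(x)^2I.
\]
At most one label $c$ contributes. By \eqref{e:trace}, $\tr S(x)\leq(48\sqrt\rho+2)n/L\leq\rho n/L$, which proves (a).

For (b), note that $z_t$ does not depend on the input, and let $m=\lfloor L/2\rfloor$. If $\chi(x_t)=1$ for all $m<t\leq L$, these steps alone contribute at least $I$. Otherwise, for some such $t$, the vector $(z_t^{1-L},\dots,z_t^0)$ is within $1/4$ of a valid one. It contains $z_2^0,\dots,z_m^0$ as consecutive entries. Since $m-1\geq6\ell-1$, these entries cover a whole round. At each step $j$ of that round, the input $u_{j-1}$ can make $S(x_j)$ dominate any chosen element of the corresponding menu. The round can therefore contribute at least $I$.

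For (c), given a realisation, start from $z_0^i=c_i$, $\zeta_0^i=\epsilon c_{i+1}$ and $\xi_0=0$. Then $z_t^i=c_{t+i}$ for $t\leq kL$. Hence $\chi(x_t)=0$ and $S(x_t)\in\co\Sc_t$ for $1\leq t\leq kL$. Take $v_t=0$ and $v_t^0=(0,-\zeta_t,0)$, with $\epsilon$ so small that $\Vert v_t^0\Vert\leq\nu$ for all realisations. The measurements up to time $t-1$ then depend on the realisation only through past inputs and the labels $c_j$, $j\leq t$. The controller thus induces a relaxed policy, and Proposition \ref{p:rot} provides a realisation with level at most $U_k$. The last claim holds because $S(f(x,u))$ does not depend on $\zeta$.
\end{proof}

\begin{remark}
By (a), the zero feedback admits a quadratic global ISS-Lyapunov function, as required in \cite{fns}. By (b), the plant is $L$-step observable after feedback with level $1$ on every ball. Yet the MPC problem of \cite{fns} with window $kL$ cannot always be feasible if $\delta'>U_k$. This is not a start-up effect: inserting fixed rounds before round $1$, and lengthening $\zeta$, delays the bad window as long as desired.
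\end{remark}

\subsection{Policies without time-sharing}

A policy that must commit to one measurement can be made to repeat it. Given numbers $s_1,\dots,s_K\geq1$, we build $K$ rounds of $\lceil L/2\rceil$ steps. Let $G_r$ again be the sum selected in the first $r$ rounds.

In round $r$, let $w$ and $e$ be orthonormal eigenvectors of $G_{r-1}$ for $\lambda_1$ and $\lambda_2$, and let $P_r$ be the projector onto their span. Set
\[
a_\pm=\cos\theta\,e\pm\sin\theta\,w,\qquad\sin^2\theta=1/(2s_r).
\]
The first menu is $\{s_ra_+a_+^T,\,s_ra_-a_-^T\}$. If the policy selects $s_ra_ra_r^T$, where $a_r\in\{a_+,a_-\}$, the second menu is $\{s_ra_ra_r^T+I-P_r\}$. Any remaining menus of the round are $\{0\}$. The menus of round $K$ are then repeated forever. As the policy is deterministic, this defines a fixed sequence of menus.

\begin{lemma}\label{l:repeat}
This sequence satisfies (i) of Definition \ref{d:adm}, and
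\begin{equation}\label{e:repeat}
\lambda_1(G_K)\leq\sum_{r=1}^K\frac{\lambda_2(G_{r-1})}{2s_r}.
\end{equation}
\end{lemma}

\begin{proof}
Any $L$ consecutive steps contain a round. The option that the policy rejected gives that round the Grammian
\[
(2s_r-1)ee^T+ww^T+I-P_r\succeq I.
\]
If $a_r=a_\pm$, the unit vector $w'=\cos\theta\,w\mp\sin\theta\,e$ is annihilated by $G_r-G_{r-1}=2s_ra_ra_r^T+I-P_r$. Evaluating $G_r$ on $w'$ gives
\[
\lambda_1(G_r)\leq\cos^2\theta\,\lambda_1(G_{r-1})+\sin^2\theta\,\lambda_2(G_{r-1}),
\]
and \eqref{e:repeat} follows by summation.
\end{proof}

\begin{proposition}\label{p:repeat}
Let $\rho\geq L^2$. If $2k<n$, then $\delta(k)\leq4k^2/(n\sqrt\rho)$. If $2k\geq n$, then $\delta(k)\leq5k\rho^{-n/(30k)}$.
\end{proposition}

\begin{proof}
Take $K=2k$, so that the rounds cover the first $kL$ steps. If all $s_r\leq n\sqrt\rho/2$, every trace is at most $n\sqrt\rho\leq\rho n/L$. The sequence is then admissible, and it suffices to bound the right-hand side of \eqref{e:repeat}. We have
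\begin{equation}\label{e:heavy}
G_{r-1}\preceq KI+\sum_{i<r}2s_ia_ia_i^T.
\end{equation}

If $K<n$, the sum in \eqref{e:heavy} has rank at most $n-2$, so $\lambda_2(G_{r-1})\leq K$. Taking $s_r=n\sqrt\rho/2$ proves the first claim.

If $K\geq n$, set
\[
d=\lfloor n/2\rfloor,\quad q=\rho^{1/(5K)},\quad s_r=n\rho^{1/5}q^r,\quad b=d\log q.
\]
Then $s_r\leq n\rho^{2/5}\leq n\sqrt\rho/2$. Since $n/3\leq d\leq n/2$,
\[
\frac{n\log\rho}{30k}\leq b\leq\frac{\log\rho}{10}.
\]
It remains to show that $\delta(k)\leq5k\exp(-b)$. For $b\leq1$ this follows from \eqref{e:cap}, so assume $b>1$. Then $1/\log q<d$, and $K<n(\log\rho)/10\leq n\rho^{1/10}$. Hence $K/s_r\leq\rho^{-1/10}\leq\exp(-b)$.

Let $V$ be the orthogonal complement of the vectors $a_i$ with $r-d<i<r$. Its dimension is at least $n-d+1\geq d+1$. The compression to $V$ of the sum in \eqref{e:heavy} has trace at most
\[
\sum_{i\leq r-d}2s_i\leq2s_r\exp(-b)(1+d).
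\]
Its second smallest eigenvalue is at most $1/d$ times its trace. By eigenvalue interlacing,
\[
\lambda_2(G_{r-1})\leq K+4s_r\exp(-b)\leq5s_r\exp(-b).
\]
Substituting in \eqref{e:repeat} completes the proof.
\end{proof}

\section{OBSERVABILITY SEEKING WITH A MOVING BARRIER}\label{s:upper}

\subsection{The barrier rule}

Maximising the level itself, as in \cite{fns}, gives no guarantee in terms of $n$, $\rho$ and $k$ (see Remark \ref{r:stall}). We instead maximise the logarithmic barrier of the observability constraint, and raise the constraint gradually.

The rule stores a matrix $X\succ0$ and works in blocks of $L$ steps.
\begin{enumerate}
\item At each step, select $S_t\in\Sc_t$ maximising $\log\det(X+S_t)$, and replace $X$ by $X+S_t$.
\item At the end of each block, replace $X$ by $X-\varepsilon I$, where
\[
\varepsilon=\frac{\lambda_1(X)}{2(1+\lambda_1(X))}.
\]
\end{enumerate}
The matrix $X$ stays positive definite. The \emph{relaxed rule} maximises over $\co\Sc_t$ in step 1.

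\begin{lemma}\label{l:barrier}
Run the rule for $m$ blocks of an admissible sequence. Let $X^-$ and $X^+$ be the initial and final values of $X$, let $G$ be the sum of the selected matrices, and let $N\geq\log\det X^+-\log\det X^-$. Then
\begin{equation}\label{e:b1}
X^-+G\succeq\frac m2\exp\Big(-\frac{2N}m\Big)I.
\end{equation}
For the relaxed rule,
\begin{equation}\label{e:b2}
X^-+G\succeq\frac{m^2}{2m+4N}\,I.
\end{equation}
\end{lemma}

\begin{proof}
Consider one block, with successive values $X_0\preceq\dots\preceq X_L=Y$ before step 2. Let $g=\log\det Y-\log\det X_0$, and let $S_1^*,\dots,S_L^*$ be given by Definition \ref{d:adm}(i). For $S\succeq0$, the increment
\begin{align*}
F(X,S)&=\log\det(X+S)-\log\det X\\
&=\int_0^1\tr\big((X+\tau S)^{-1}S\big)\,d\tau
\end{align*}
is non-increasing in $X$. Hence, for either rule,
\begin{align}
g&\geq\sum_tF(X_{t-1},S_t^*)\geq\sum_tF\Big(Y+\sum_{j<t}S_j^*,S_t^*\Big)\notag\\
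&\geq F(Y,I)=\sum_i\log\big(1+1/\lambda_i(Y)\big).\label{e:gain}
\end{align}
Since $2\varepsilon=(1+1/\lambda_1(Y))^{-1}$, it follows that
\begin{equation}\label{e:eps1}
2\varepsilon\geq\exp(-g).
\end{equation}

For the relaxed rule, first-order optimality and concavity of $\log\det$ give
\[
\tr(X_t^{-1}S_t^*)\leq\tr(X_t^{-1}S_t)\leq F(X_{t-1},S_t).
\]
Since $Y^{-1}\preceq X_t^{-1}$, summing over the block gives $\tr Y^{-1}\leq g$. Therefore
\begin{equation}\label{e:eps2}
2\varepsilon\geq1/(1+g).
\end{equation}

Next, step 2 loses at most half of the gain $g$. Indeed, every eigenvalue $y$ of $Y$ satisfies $\varepsilon\leq y/(2(1+y))$, so
\[
1-\frac\varepsilon y\geq1-\frac1{2(1+y)}\geq\Big(1+\frac1y\Big)^{-1/2}.
\]
By \eqref{e:gain}, $\log\det(Y-\varepsilon I)\geq\log\det Y-g/2$.

Now index the blocks by $j$. Block $j$ raises $\log\det X$ by at least $g_j/2$, so $\sum_jg_j\leq2N$. Moreover,
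\[
X^-+G=X^++\Big(\sum_j\varepsilon_j\Big)I\succeq\Big(\sum_j\varepsilon_j\Big)I.
\]
The right-hand sides of \eqref{e:eps1} and \eqref{e:eps2} are convex and decreasing in $g$. Jensen's inequality gives \eqref{e:b1} and \eqref{e:b2}.
\end{proof}

\subsection{Guaranteed levels}

To handle sliding windows, we restart the rule in consecutive \emph{epochs} of equal length at most $kL/2$. Every window of length $kL$ contains a whole epoch, so it suffices to bound the level of one epoch.

\begin{proposition}\label{p:pure}
If $k\geq8n$, then $\delta(k)\geq\frac k{12}\rho^{-15n/k}$.
\end{proposition}

\begin{proof}
Use epochs of $m=\lfloor k/2\rfloor\geq4n$ blocks, each started from $X^-=\eta I$, where
\[
a=\frac{4n\log(5\rho)}m,\qquad\eta=\frac m4\exp(-a).
\]
We have $\tr X^+\leq n(\eta+m\rho)$. By the arithmetic-geometric mean inequality, $\log\det X$ increases by at most
\[
n\log\big(1+4\rho\exp(a)\big)\leq n\log(5\rho)+na\leq ma/2.
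\]
Then \eqref{e:b1} gives $\eta I+G\succeq2\eta I$, so the level is at least $\eta$. The claim follows from $m\geq k/3$ and $5\rho\leq\rho^{5/4}$.
\end{proof}

\begin{proposition}\label{p:relaxed}
For $k\geq1$ and $m=\lfloor k/4\rfloor$,
\[
\dco(k)\geq\max\Big\{\frac kn,\ \frac{m^2}{2m+10n\log\rho}\Big\}.
\]
\end{proposition}

\begin{proof}
The first bound is the argument of Kiefer and Wolfowitz \cite{kw}. Restrict the matrices of $\Sc_t$ to the sum of their ranges, and let $S_t$ maximise $\log\det$ over $\co\Sc_t$ on that subspace. Optimality gives $\tr(S_t^{-1}S)\leq n$ there, and so $S\preceq nS_t$ for every $S\in\Sc_t$. Any $L$ consecutive steps thus contribute at least $I/n$.

For the second bound, let $m\geq1$ and $0<\eta\leq1$. Use epochs of $2m$ blocks, started from $X=\eta I$. During the first $m$ blocks, select $S_t\in\co\Sc_t$ maximising the concave function $\tr((X+S_t)^{1/2})$, add it to $X$, and omit step 2. Optimality and concavity give
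\[
\tfrac12\tr(X_t^{-1/2}S_t^*)\leq\tr X_t^{1/2}-\tr X_{t-1}^{1/2}.
\]
Let $Z$ be the value of $X$ after these blocks. The matrix square root is monotone, so $Z^{-1/2}\preceq X_t^{-1/2}$. Summing over the $m$ blocks and using $\tr Z\leq2m\rho n$ yields
\[
\frac m2\tr Z^{-1/2}\leq\tr Z^{1/2}\leq n\sqrt{2m\rho}.
\]
The arithmetic-geometric mean inequality for $Z^{-1/2}$ now gives $(\det Z)^{1/n}\geq m/(8\rho)$.

During the last $m$ blocks, run the relaxed rule from $X^-=Z$. As $\tr X^+\leq3m\rho n$, the increase of $\log\det X$ is at most $n\log(24\rho^2)\leq\frac52n\log\rho$. By \eqref{e:b2}, the level of the whole epoch is at least $m^2/(2m+10n\log\rho)-\eta$. Letting $\eta\to0$ concludes the proof.
\end{proof}

When $L$ is large, time-sharing can be imitated by switching. We use the standard error-feedback rule, also known as herding \cite{welling}.

\begin{lemma}\label{l:round}
If $L\geq72\rho^2n^4$, then $\delta(k)\geq\dco(k)/2$.
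\end{lemma}

\begin{proof}
Simulate a relaxed policy, with selections $\bar S_t$. Let $E$ be the sum of $S_j-\bar S_j$ over the earlier steps of the current block of $L$ steps. Select $S_t\in\Sc_t$ minimising $\tr(ES_t)$. Since $\bar S_t\in\co\Sc_t$, we have $\tr(E(S_t-\bar S_t))\leq0$. Thus $\Vert E\Vert_F^2$ increases by at most $\Vert S_t-\bar S_t\Vert_F^2\leq2(\rho n/L)^2$. On every initial segment of a block,
\[
\Vert E\Vert_F\leq\rho n\sqrt{2/L}\leq1/(6n).
\]
The error on a window of length $kL$ is a signed sum of at most $k+2\leq3k$ such terms. Hence $\delta(k)\geq\dco(k)-k/(2n)$, and $k/n\leq\dco(k)$ by Proposition \ref{p:relaxed}.
\end{proof}

\section{OPTIMAL LEVEL AND WINDOW LENGTH}\label{s:main}

The bounds of the last two sections combine as follows.

\begin{theorem}\label{t:main}
Let Assumption \ref{a:std} hold.
\begin{itemize}
\item[(a)] If $L\geq12$, then for every $k\geq1$,
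\[
\dco(k)\asymp\min\Big\{k,\ \frac kn+\frac{k^2}{n\log\rho}\Big\}.
\]
The same holds for $\delta(k)$ if $L\geq72\rho^2n^4$.
\item[(b)] If $\rho\geq L^2$, then for every $k\geq8n$,
\[
\frac k{12}\,\rho^{-15n/k}\leq\delta(k)\leq5k\,\rho^{-n/(30k)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In (a), the upper bound follows from \eqref{e:cap} and Proposition \ref{p:rot}. For the lower bound, let $M=\min\{k,k^2/(n\log\rho)\}$. If $k\leq3$, then $M\leq k/n\leq\dco(k)$. If $k\geq4$, then $\lfloor k/4\rfloor\geq k/7$, and Proposition \ref{p:relaxed} gives
\[
\dco(k)\geq\frac{k^2}{14k+490n\log\rho}\geq\frac M{504}.
\]
The minimum in (a) is therefore at most $k/n+M\leq505\,\dco(k)$. Lemma \ref{l:round} and \eqref{e:cap} transfer the result to $\delta(k)$. Part (b) follows from Propositions \ref{p:repeat} and \ref{p:pure}.
\end{proof}

Let $k^*$ and $k^*_{\mathrm{co}}$ be the least $k$ such that $\delta(k)\geq1$ and $\dco(k)\geq1$, respectively. They measure how much the window must grow to recover the level available in hindsight.

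\begin{corollary}\label{c:main}
Let Assumption \ref{a:std} hold.
\begin{itemize}
\item[(a)] If $L\geq12$, then $k_{\mathrm{co}}^*\asymp\min\{n,\sqrt{n\log\rho}\}$. The same holds for $k^*$ if $L\geq72\rho^2n^4$.
\item[(b)] If $\rho\geq\max(n,L)^2$, then
\[
k^*\asymp\frac{n\log\rho}{\log(n\log\rho)}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $k_0=\min\{n,\sqrt{n\log\rho}\}\geq1$. The quantity $k/n+k^2/(n\log\rho)$ is at most $2k/k_0$ for $k\leq k_0$, and at least $k/k_0$ for $k\geq k_0$. So (a) follows from Theorem \ref{t:main}(a).

For (b), let $A=n\log\rho$. Since $\sqrt\rho\geq n$, the first claim of Proposition \ref{p:repeat} gives $2k^*\geq n$. The second then gives $k^*\log(5k^*)\geq A/30$, whence $k^*\geq A/(30\log(5A))$. Conversely, take $k=\lceil30A/\log A\rceil$. We have $\log A\leq\log\rho$, so $k\geq8n$. Also $k/12\geq\sqrt A$, so $k\log(k/12)\geq15A$. Proposition \ref{p:pure} gives $\delta(k)\geq1$.
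\end{proof}

The polynomial dependence on $n$ comes from the fact that the matrices do not commute. For comparison, the usual exponential potential gives a factor $O(\log n)$ in the diagonal case, for any $L$ and $\rho$ and without time-sharing.

\begin{proposition}
On admissible sequences of diagonal matrices, some policy sustains the level $\frac25\lfloor k/2\rfloor-\log n$ on windows of length $kL$.
\end{proposition}

\begin{proof}
The case $k=1$ is trivial. Otherwise use epochs of $m=\lfloor k/2\rfloor$ blocks. Let $X$ be the sum selected so far in the epoch, let $\Phi(X)=\sum_i\exp(-X_{ii})$, and select $S_t$ minimising $\Phi(X+S_t)$. The decrement $\Phi(X)-\Phi(X+S)$ is non-increasing in $X$. As in \eqref{e:gain}, a block leading from $X$ to $Y$ satisfies
\[
\Phi(X)-\Phi(Y)\geq\Phi(Y)-\Phi(Y+I).
\]
Thus each block divides $\Phi$ by at least $2-\exp(-1)>\exp(2/5)$. At the end of the epoch, $\exp(-\lambda_1(X))\leq\Phi(X)\leq n\exp(-2m/5)$.
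\end{proof}

\section{APPLICATION: BEARING-ONLY ACTIVE SLAM}\label{s:slam}

We return to the example of \cite{fns}, in which a planar single integrator measures the direction of a landmark $\bar p$. Here $n=2$ and
\[
S(x)=\frac{(x-\bar p)^\perp\big((x-\bar p)^\perp\big)^T}{\Vert x-\bar p\Vert^4},
\]
where $\perp$ denotes rotation by a right angle. Suppose that $x_t$ must be chosen from a finite set of waypoints, disclosed at time $t-1$, for instance by an obstacle detector. Suppose also that the speed limit lets the robot cross the unit disc around $\bar p$ in one step, and that it starts in this disc.

\begin{proposition}\label{p:slam}
Let $K\geq2$ and $q>1$. For every deterministic causal controller, even one that knows $\bar p$, there are sets of at most two waypoints, at distances between $q^{-(K-1)/2}$ and $1$ from $\bar p$, such that:
\begin{itemize}
\item any three consecutive steps admit a Grammian $\succeq I$;
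\item the first $2K$ steps of the controller have level at most $(K-1)/(q-1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma \ref{l:repeat} with $n=2$, $L=3$ and $s_r=q^{r-1}$. Rounds have two steps and $P_r=I$. Every matrix on offer is therefore of the form $s_raa^T$ with $\Vert a\Vert=1$, and equals $S(\bar p+s_r^{-1/2}a^\perp)$. Finally, $G_0=0$ and $\lambda_2(G_{r-1})\leq\tr G_{r-1}\leq2s_r/(q-1)$, so \eqref{e:repeat} gives the bound.
\end{proof}

The simulation in \cite{fns} uses a window of $10$ steps and $\delta'=1$. Taking $K=5$ and $q=6$ shows that, with waypoints at distances in $[1/36,1]$, no deterministic controller can guarantee more than $0.8$ on such a window. Yet three steps always suffice in hindsight to reach $1$.

More generally, let the distances lie in $[r_0,1]$. By Proposition \ref{p:slam}, guaranteeing level $1$ on $2K$ steps requires $(K-1)\log K\geq2\log(1/r_0)$. Corollary \ref{c:main}(b) with $L=3$ and $\rho=3/(2r_0^2)$ gives a matching policy. As $r_0\to0$, the shortest window is thus of order $\log(1/r_0)/\log\log(1/r_0)$.

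\begin{remark}\label{r:stall}
On a constant menu, maximising the level one step ahead is an exchange method for E-optimal design, and such methods have bad local optima \cite{lauzhou}. For a bearing-only instance, let $e_1,e_2$ be the standard basis, $a_\pm=(e_1\pm e_2)/\sqrt2$ and $0<\tau<1$. Take four waypoints giving the menu
\[
\{\tau e_1e_1^T,\ \tau e_2e_2^T,\ a_+a_+^T,\ a_-a_-^T\}.
\]
Let a window of $2m$ steps alternate between the first two. When the oldest sample is dropped, repeating it gives level $\tau m$, whereas any other choice gives at most $\tau(m-1/2)$. The level therefore stays at $\tau m$ forever, although alternating the last two waypoints gives $m$. The guarantees of Section \ref{s:upper} do not depend on $\tau$.
\end{remark}

\section{CONCLUSION}

Observability over $L$ steps does not make an observability constraint feasible at a comparable level when future measurements are unknown. With time-sharing or large $L$, the sustainable level and the necessary window length have been determined up to absolute constants. Without time-sharing, the window length has been determined for deterministic policies when $\rho\geq\max(n,L)^2$. In both cases, controllers of horizon one attain the optimal order. For policies without time-sharing, our bounds do not match in general when $L$ lies between $\sqrt\rho$ and $72\rho^2n^4$, and that range remains open.

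\end{document}
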